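# QUASIANALYTIC FAMILIES THAT ARE NOT VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

Stengle and Yukich proved that compact one-parameter analytic families of positivity sets are Vapnik–Chervonenkis (VC) classes. We determine how far analyticity can be relaxed in the Carleman scale. For log-convex weights at least $k!$, one for the point and one for the parameter, we give a necessary and sufficient condition for all the resulting families on cubes of given dimensions to be VC. Quasianalyticity suffices in two variables but not in three. There are also pairs of weights for which all one-parameter families are VC and some two-parameter families are not.

*AMS 2020 subject classifications.* Primary 60B99; secondary 26E10, 03C64.

*Key words and phrases.* Vapnik–Chervonenkis class, positivity sets, Carleman class, quasianalyticity, o-minimality.

## 1. Introduction

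A collection $\mathscr C$ of sets *shatters* a set $F$ if each subset of $F$ equals $C\cap F$ for some $C\in\mathscr C$. It is a *VC class* if the sizes of the finite sets it shatters are bounded. Let $P_n$ be the empirical measure of $n$ independent observations with law $P$. Subject to measurability, a VC class satisfies
$$\sup_{C\in\mathscr C}|P_n(C)-P(C)|\to0\quad\text{almost surely}$$
whatever $P$ may be [Vapnik and Chervonenkis (1971)], as well as a uniform central limit theorem [Dudley (1978)].

Put $I:=[-1,1]$. A real function $f$ on $I^m\times I^d$ determines the family of positivity sets
$$\mathscr C_f:=\big\{\{x\in I^m\mid f(x,t)>0\}\big\}_{t\in I^d}.$$
Stengle and Yukich (1989, Theorem 3) showed that $\mathscr C_f$ is VC when $f$ is analytic and $d=1$, and asked about $d>1$. Laskowski (1992) answered them by proving that every family definable in an o-minimal structure is VC. Our question is how much less than analyticity will do. As the VC property depends on the splitting of the variables into $x$ and $t$, we measure regularity in the two separately.

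By a *weight* we mean a sequence $M=(M_k)_{k\ge0}$ with $M_0=1$, $M_k\ge k!$ and $\mu_k:=M_k/M_{k-1}$ nondecreasing. Then $M_jM_k\le M_{j+k}$ and $M_k^{1/k}\le\mu_k$. The termwise maximum $M\vee N$ of two weights is a weight. The Carleman classes $C^M(I^n)$ and $C^{M,N}(I^m\times I^d)$ consist of the real $C^\infty$ functions on a neighborhood of the cube which satisfy there, respectively,
$$|\partial^\alpha f|\le Ch^{|\alpha|}M_{|\alpha|},\qquad |\partial_x^\alpha\partial_t^\beta f|\le Ch^{|\alpha|+|\beta|}M_{|\alpha|}N_{|\beta|}$$
for some $C,h$ and all multi-indices. The weight $k!$ gives the analytic functions. Two conditions on a weight will occur:
$$\text{(Q)}\quad\sum_{k\ge1}\frac1{M_k^{1/k}}=\infty,\qquad\qquad \text{(S)}\quad\sum_{k\ge1}\frac1{k\rho_k}=\infty,\quad\text{where }\rho_k=\rho_k(M):=\max_{1\le j\le k}\frac{M_j^{1/j}}{j}.$$
By the Denjoy–Carleman theorem [Hörmander (1983), Theorem 1.3.8], (Q) is equivalent to $\sum1/\mu_k=\infty$. It is also equivalent to *quasianalyticity*: a function of the class on an interval which is flat at one point, that is, vanishes there with all its derivatives, is identically zero. Clearly (S) implies (Q). The two agree if $M$ is *strongly log-convex*, meaning that $M_k/k!$ is log-convex, because $(M_k/k!)^{1/k}$ is then nondecreasing.

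The strongest earlier result known to us combines Laskowski's theorem with that of Rolin, Speissegger and Wilkie (2003). It says that $\mathscr C_f$ is VC if $f\in C^M(I^{m+d})$ and $M$ is quasianalytic and strongly log-convex. We prove that $\mathscr C_f$ is VC for every $f\in C^{M,N}(I^m\times I^d)$ *if and only if* the condition in the following table holds.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $m=1$ | $M$ and $N$ satisfy (Q) | $M$ satisfies (Q), $N$ satisfies (S) |
| $m\ge2$ | $M$ satisfies (S), $N$ satisfies (Q) | $M\vee N$ satisfies (S) |

The four conditions are different. For an explicit counterexample, round each factor of $k!=1\cdot2\cdots k$ up to the next squared factorial. The resulting class is quasianalytic. Yet it contains a function on $I\times I^2$ whose positivity sets violate the uniform law of large numbers for every atomless law. We also obtain a converse to the theorem of Rolin, Speissegger and Wilkie: the classes $C^M(I^n)$, $n\ge1$, generate an o-minimal structure exactly when (S) holds.

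Several earlier results are close to ours. Mandelbrojt (1940) wrote an arbitrary smooth function as a sum of two functions from different quasianalytic classes. Rolin, Speissegger and Wilkie used this idea to produce incompatible o-minimal structures. There the classes are chosen to fit the function, whereas here they are given in advance and may coincide. Rainer and Schindl (2014) characterized the derivation-closed Carleman classes that are stable under composition. Bang (1953) and Rainer (2023) bounded the size of zero sets without strong log-convexity. Their bounds depend on a lower bound for the size of the function, so they degenerate near points where $f(x,\cdot)\equiv0$. A running extremum like that in (S) occurs in the work of Coman, Levenberg and Poletsky (2005) on pluripolar graphs.

Section 2 contains the main construction, a curve along which quasianalyticity is lost. Section 3 applies it to positivity sets and proves the matching positive results.

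## 2. Zero sets in Carleman classes

Fix weights $M$ and $N$. Let $B$ be the Banach space of smooth complex functions on $[-2,2]^2$ with finite norm
$$\|H\|_B:=\sup_{k,l,x,t}\frac{|\partial_x^k\partial_t^lH(x,t)|}{4^{k+l}M_kN_l}.$$
Its real members belong to $C^{M,N}(I\times I)$. The next theorem applies even when both weights are quasianalytic, and even when they are equal.

**THEOREM 1.** *Suppose that $M\vee N$ does not satisfy (S). Then there is an increasing $C^1$ diffeomorphism of $\mathbb R$, within $1/2$ of the identity, whose graph meets $I^2$ in a set $\Gamma$ with the following properties.*

*(i) For each $p\in\Gamma$ and each neighborhood $V$ of $p$ there is a real $H\in B$ with $H(p)=1$, $H\ge0$ on $\Gamma$ and $H=0$ on $\Gamma\setminus V$.*

*(ii) Every closed subset of $\Gamma$ is the zero set in $I^2$ of a nonnegative member of $C^{M,N}(I\times I)$.*

We obtain the curve from the diagonal by adding small oscillations, each at a frequency that is inexpensive for one of the two weights. Lemma 2 selects the frequencies. Lemma 3 shows that a large class of functions on the curve, which will include bump functions, extends to $B$.

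The cost of a frequency $r$ is measured by
$$\omega_M(r):=\sup_{k\ge0}\log(r^k/M_k),\qquad\omega:=\min(\omega_M,\omega_N).$$
These functions are continuous and nondecreasing and vanish for $0<r\le1$. Also $\omega(r)/\log r\to\infty$ as $r\to\infty$.

**LEMMA 2.** *If $M\vee N$ does not satisfy (S), there are positive integers $u_j,s_j$, $j\ge0$, such that, with $\varepsilon_j:=u_j/s_j$,*
$$\omega(2s_j)\le u_j,\qquad 600\le u_j\le s_j\le e^{u_j},\tag{1}$$
$$u_{j+1}\ge12s_j,\qquad\varepsilon_{j+1}\le\varepsilon_j/40,\tag{2}$$
$$\sum_j\varepsilon_j\log u_{j+1}<\infty.\tag{3}$$

PROOF. For positive integers $v$ put
$$p(v):=v^{-1}\max\{r\mid\omega(r)\le v\},\qquad p^*(v):=\max_{w\le v}p(w).$$
Let $D_j:=\log(\mu_j/M_j^{1/j})\ge0$. The supremum defining $\omega_M(\mu_j)$ is attained at the index $j$, so $\omega_M(\mu_j)=jD_j$.

Fix $k$, and suppose first that $\mu_k\le e^k$. For $1\le j\le k$ the positive integer $v=\lfloor j(1+D_j)\rfloor$ satisfies $jD_j\le v\le2k^2$. Hence
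$$p^*(2k^2)\ge\frac{\mu_j}v\ge\frac{M_j^{1/j}}j\cdot\frac{e^{D_j}}{1+D_j}\ge\frac{M_j^{1/j}}j.$$
If instead $\mu_k>e^k$, the supremum defining $\omega_M(e^k)$ is attained at an index below $k$. Then $\omega_M(e^k)\le k^2$ and $p(k^2)\ge e^k/k^2$. The same reasoning applies to $N$, and therefore
$$1/p^*(2k^2)\le1/\rho_k(M\vee N)+k^2e^{-k}.$$
Cauchy condensation and the monotonicity of $p^*$ give $\sum_{b\ge0}1/p^*(2^b)<\infty$.

For $l\ge0$ let $v_l$ be the least $v$ with $p(v)\ge2\cdot40^l$. The $v_l$ are nondecreasing and tend to infinity. At least $\log_2v_l$ integers $b\ge0$ have $p^*(2^b)<2\cdot40^l$. Exchanging the order of summation,
$$\sum_l40^{-l}\log_2v_l\le3\sum_b1/p^*(2^b)<\infty.\tag{4}$$

We now thin this sequence. For each interval $(2^{4^b},2^{4^{b+1}}]$ that contains some $v_l$, keep the largest such index $l$. List the kept values as $w_0<w_1<\cdots$. Then $w_{r+2}>w_r^4$. Moreover, if $w_r$ comes from the index $l$, then $w_{r+1}$ lies in the same interval as $v_{l+1}$, so $w_{r+1}\le v_{l+1}^4$. Next discard all $w_r$ for which $w_{r+1}<w_r^2$. No two consecutive terms are discarded. Thus the remaining terms $u_j=v_{l(j)}$ satisfy
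$$u_j^2\le u_{j+1}\le v_{l(j)+1}^8.$$
Define
$$s_j:=u_j\min\big(40^{l(j)},\lfloor u_{j+1}^{1/3}\rfloor\big).$$
Then $2s_j\le u_jp(u_j)$, so $\omega(2s_j)\le u_j$. Condition (3) follows from (4) and the convergence of $\sum_j u_j^{-1/3}\log u_j$. Since $u_j\le s_j\le u_{j+1}^{5/6}$, $u_{j+1}\ge u_j^2$ and $\omega(r)/\log r\to\infty$, the other inequalities hold for all large $j$. Omit finitely many terms and renumber. □

Fix these sequences. We shall often use
$$1/\varepsilon_j\le e^{u_j}/600,\qquad\sum_je^{-u_j}<1/100.\tag{5}$$
Call an index $j\ge1$ *of the first kind* if $\omega_M(2s_j)\le u_j$, and *of the second kind* otherwise. In the second case $\omega_N(2s_j)\le u_j$. The *coordinates of level $j$* in the $(x,t)$-plane are
$$(\xi,y)=(x,\,t-x)\ \text{ for the first kind},\qquad(\xi,y)=(t,\,x-t)\ \text{ for the second}.$$
A *block of level $j$* is a function which in these coordinates has the form
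$$U(\xi,y)=\sum_{|n|\le2s_j}c_n(y)e^{in\xi},$$
with each $c_n$ bounded and holomorphic in $|y|<5$. Let $\|U\|$ be the supremum of $|U|$ over real $\xi$ and $|y|<5$. Then
$$|U(\xi,y)|\le e^{2s_j|\operatorname{Im}\xi|}\|U\|,\qquad\|U\|_B\le e^{u_j}\|U\|.\tag{6}$$
The first inequality is the usual growth estimate for trigonometric polynomials. For the second, take $j$ of the first kind, the other case being symmetric. For real $\xi$ and $|y|\le4$, the inequalities of Bernstein and Cauchy give
$$|\partial_\xi^r\partial_y^nU|\le(2s_j)^rn!\,\|U\|\le e^{u_j}M_r\,n!\,\|U\|.\tag{7}$$
Now expand $\partial_x^k\partial_t^l=(\partial_\xi-\partial_y)^k\partial_y^l$ and use $M_r(k-r+l)!\le2^{k+l}M_kN_l$.

Write $\Omega(\sigma)$ for the strip $|\operatorname{Im}\xi|\le\sigma$. "Periodic" will mean $2\pi$-periodic.

**LEMMA 3.** *There are real $C^1$ functions $X,T$ on $\mathbb R$ with the following properties. The functions $X(\theta)-\theta$ and $T(\theta)-\theta$ are periodic, and they and their derivatives are bounded by $1/4$. Whenever $c\in\{0,1/10\}$ and $\varphi_j$, $j\ge1$, are trigonometric polynomials with*
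$$|\varphi_j|\le e^{-4u_j}\quad\text{on }\Omega(16\varepsilon_j),\tag{8}$$
*there are blocks $U_j$ of level $j$, with $\|U_j\|\le e^{-2u_j}$, such that $H:=c(t-x)+\sum_{j\ge1}U_j$ belongs to $B$ and*
$$H(X(\theta),T(\theta))=\sum_{j\ge1}\varphi_j(\theta),\qquad\theta\in\mathbb R.$$

PROOF. We first construct the curve, which depends on neither $c$ nor the $\varphi_j$. Start from $X_0(\theta)=T_0(\theta)=\theta$. At stage $j$ we require that $X_j-\theta$ and $T_j-\theta$ be periodic, real on $\mathbb R$ and holomorphic near $\Omega(\varepsilon_j)$. We also require that they and their derivatives be bounded on that strip by $\sum_{1\le l\le j}e^{-u_l}$, which is less than $1/4$.

Suppose stage $j-1$ is complete. Write $u,s,\varepsilon$ for $u_j,s_j,\varepsilon_j$, and put $a:=e^{-4u}$. We treat $j$ of the first kind. For the second kind, exchange the roles of $X$ and $T$ throughout the step.

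On $\Omega(40\varepsilon)\subset\Omega(\varepsilon_{j-1})$ we have $|\operatorname{Im}(X_{j-1}(\theta)-\theta)|\le|\operatorname{Im}\theta|/4$. So for $\xi\in\Omega(20\varepsilon)$ the map $\theta\mapsto\xi+\theta-X_{j-1}(\theta)$ is a contraction of $\Omega(40\varepsilon)$. Hence $X_{j-1}$ has a holomorphic inverse $\Theta$ on $\Omega(20\varepsilon)$, and $|\operatorname{Im}\Theta(\xi)|\le2|\operatorname{Im}\xi|$. In the coordinates of level $j$, the old curve is the graph $y=\gamma(\xi)$, where
$$\gamma(\xi):=T_{j-1}(\Theta(\xi))-\xi.$$
This function is periodic, real on $\mathbb R$ and bounded by $1/2$ on $\Omega(20\varepsilon)$. Let $\gamma^*$ be its Fourier partial sum of degree $s$. On $\Omega(8\varepsilon)$,
$$|\gamma-\gamma^*|\le\sum_{n>s}e^{-12\varepsilon n}\le e^{-12u}/(12\varepsilon)\le a.$$
Put
$$q(\xi):=\gamma^*(\xi)+2a\cos s\xi,\qquad\delta:=q-\gamma.$$
Then
$$|\delta(\xi)|\le3ae^{s|\operatorname{Im}\xi|}\ \text{ on }\Omega(8\varepsilon),\qquad|\delta(\xi)|\ge a(e^{8u}-2)\ge\frac1{2a}\ \text{ if }|\operatorname{Im}\xi|=8\varepsilon.\tag{9}$$
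The new curve is the graph $y=q(\xi)$, parametrized by
$$X_j:=X_{j-1},\qquad T_j:=T_{j-1}+\delta\circ X_{j-1}.$$
Now $X_{j-1}$ maps $\Omega(\varepsilon)$ into $\Omega(5\varepsilon/4)$, and $|\delta|\le3e^{-2u}$ on $\Omega(2\varepsilon)$. By Cauchy's inequality and (5), the function $\delta\circ X_{j-1}$ and its derivative are bounded on $\Omega(\varepsilon)$ by $5e^{-2u}/\varepsilon\le e^{-u}$. This completes stage $j$. It also shows that $X_j,T_j$ converge uniformly on $\mathbb R$, with their first derivatives, to functions $X,T$ with the stated bounds.

We next choose the blocks so that $H_j:=c(t-x)+\sum_{1\le l\le j}U_l$ satisfies
$$H_j(X_j(\theta),T_j(\theta))=\sum_{1\le l\le j}\varphi_l(\theta),\qquad\theta\in\mathbb R.\tag{10}$$
This holds for $j=0$. Assume it for $j-1$, keep the notation of stage $j$, and write $H_{j-1}$ in the coordinates of level $j$. It is periodic in $\xi$ and holomorphic for $\xi\in\mathbb C$, $|y|<5$. The coordinates of any earlier level are $(\xi,y)$ or $(\xi+y,-y)$. So for $|\operatorname{Im}\xi|\le1$, (6) and (2) give
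$$|H_{j-1}(\xi,y)|\le\Big(\tfrac12+\sum_{1\le l<j}e^{-2u_l}\Big)e^{12s_{j-1}}\le e^u.$$
For $\xi\in\Omega(8\varepsilon)\subset\Omega(1/5)$ and $|y|<5$ define the holomorphic functions
$$G(\xi,y):=\frac{H_{j-1}(\xi,y)-H_{j-1}(\xi,\gamma(\xi))}{y-\gamma(\xi)},\qquad F(\xi,y):=\varphi_j(\Theta(\xi))-\delta(\xi)G(\xi,y).$$
The maximum principle in $y$ gives $|G|\le e^u$. Together with (8), this yields
$$|F|\le a+e^u|\delta|.\tag{11}$$
For real $\xi$ we have
$$H_{j-1}(\xi,q(\xi))+F(\xi,q(\xi))=H_{j-1}(\xi,\gamma(\xi))+\varphi_j(\Theta(\xi)).$$
Thus (10) will follow once we have a block that agrees with $F$ on the real graph $y=q(\xi)$.

Such a block is supplied by Hermite's interpolation formula. Regard periodic functions of $\xi$ as functions of $z=e^{i\xi}$, and let $A$ be the annulus $e^{-8\varepsilon}\le|z|\le e^{8\varepsilon}$. For $\zeta\in\partial A$ and $|y|<5$, (9) gives
$$|q(\zeta)-y|\ge|\delta(\zeta)|-6\ge|\delta(\zeta)|/2.$$
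We may therefore set
$$U_j(z,y):=\frac1{2\pi i}\int_{\partial A}\frac{F(\zeta,y)}{(q(\zeta)-y)^2}\cdot\frac{(q(\zeta)-y)^2-(q(z)-y)^2}{\zeta-z}\,d\zeta.$$
The last quotient is a Laurent polynomial in $z$ with exponents in $[-2s,2s]$, so $U_j$ is a block of level $j$. For $|z|=1$, Cauchy's formula gives
$$U_j(z,y)=F(z,y)-\frac{(q(z)-y)^2}{2\pi i}\int_{\partial A}\frac{F(\zeta,y)}{(q(\zeta)-y)^2}\,\frac{d\zeta}{\zeta-z}.\tag{12}$$
In particular $U_j=F$ when $y=q(z)$.

It remains to estimate (12). By (9) and (11), on $\partial A$ we have
$$\frac{|F|}{|q-y|^2}\le\frac{8e^u}{|\delta|}\le16ae^u.$$
On $|z|=1$ we have $|F|\le4ae^u$ and $|q(z)-y|\le6$. Finally $|\zeta-z|\ge4\varepsilon$, and $\partial A$ has length at most $8\pi$. Hence, by (5),
$$\|U_j\|\le4ae^u+576\,ae^u/\varepsilon\le600\,e^{-3u}/\varepsilon\le e^{-2u}.$$

By (6), the series for $H$ converges in $B$. It also converges uniformly on the real band $|t-x|\le4$, which contains all the curves. Let $j\to\infty$ in (10). □

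PROOF OF THEOREM 1. Take the diffeomorphism $T\circ X^{-1}$. We construct bump functions satisfying (8) by the classical method of convolving uniform laws [compare Hörmander (1983), Section 1.3].

For $u_j<k\le u_{j+1}$, $j\ge0$, put $b_k:=e\varepsilon_j/k$. The $b_k$ decrease, and they are summable by (3). Fix $k_0\ge u_0$. Form a sum of independent random variables in which, for each $k>k_0$, exactly 22 terms are uniform on $[-b_k,b_k]$. For large $k_0$ its law is concentrated in as short an interval as we wish. Its characteristic function at the integer $n$ is
$$\chi(n)=\prod_{k>k_0}\Big(\frac{\sin b_kn}{b_kn}\Big)^{22}.$$
Let $n_j:=u_j/\varepsilon_{j-1}$ for $j\ge1$. If $n_j<|n|\le n_{j+1}$, then $b_k|n|\ge e$ for all $k$ with $u_0<k\le\max(u_j,\varepsilon_j|n|)$. Consequently, with $C$ depending only on $k_0$,
$$|\chi(n)|\le C\exp\{-22\max(u_j,\varepsilon_j|n|)\}\le C\exp\{-5u_j-17\varepsilon_j|n|\}.$$
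Let $\varphi_j(\theta)$ be the sum of $\chi(n)e^{in\theta}$ over this range of $n$. On $\Omega(16\varepsilon_j)$,
$$|\varphi_j|\le2Ce^{-5u_j}/\varepsilon_j\le Ce^{-4u_j}.$$
Add the finitely many terms with $|n|\le n_1$ to $\varphi_1$. After multiplying all the $\varphi_j$ by one small positive constant, we have (8). Their sum $\varphi$ is continuous and is a positive multiple of the periodized density of our law. Real translations preserve (8). So we can make $\varphi$ positive at any given $\theta_0$ and zero outside an arbitrarily short interval about $\theta_0$, modulo $2\pi$.

Apply Lemma 3 with $c=0$, take the real part of $H$ and normalize it. Points of $\Gamma$ have $|\theta|\le5/4$, so the periodic copies of the bump do not meet $\Gamma$. This proves (i).

For (ii), apply Lemma 3 with $c=1/10$ and all $\varphi_j=0$, and let $K$ be the real part of the result. Then $K$ vanishes on the curve. By (7), on $[-2,2]^2$,
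$$\partial_tK\ge\tfrac1{10}-\sum_j(2s_j+1)e^{-2u_j}>0.$$
Above each $x\in I$ the curve has a point with $|t|\le3/2$. Hence the zero set of $K$ in $I^2$ is exactly $\Gamma$.

Let $Z\subset\Gamma$ be closed. By (i), there are countably many real functions in $B$, nonnegative on $\Gamma$ and zero on $Z$, whose positivity sets cover $\Gamma\setminus Z$. Sum them with positive coefficients small enough for convergence in $B$, and call the sum $K_1$. By Leibniz's rule $K^2+K_1^2\in C^{M,N}(I\times I)$, and its zero set in $I^2$ is $Z$. □

## 3. Carleman families of positivity sets

An expansion of the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. We use the following two results.

(A) If $L$ is a strongly log-convex weight satisfying (Q), then the expansion of the real field by the restrictions to $I^n$ of all members of $C^L(I^n)$, $n\ge1$, is o-minimal [Rolin, Speissegger and Wilkie (2003)].

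(B) In an o-minimal structure, the fibers of any definable subset of $\mathbb R^m\times\mathbb R^d$ form a VC class [Laskowski (1992)].

Our main result is the following.

**THEOREM 4.** *Let $M,N$ be weights and $m,d\ge1$. In order that $\mathscr C_f$ be a VC class for every $f\in C^{M,N}(I^m\times I^d)$, it is necessary and sufficient that*

*(a) $M$ and $N$ satisfy (Q), if $m=d=1$;*

*(b) $M$ satisfy (S) and $N$ satisfy (Q), if $m\ge2$ and $d=1$;*

*(c) $M$ satisfy (Q) and $N$ satisfy (S), if $m=1$ and $d\ge2$;*

*(d) $M\vee N$ satisfy (S), if $m\ge2$ and $d\ge2$.*

We need three lemmas. The first connects (S) with (A).

**LEMMA 5.** *If $M$ satisfies (S), there is a strongly log-convex weight $L$ satisfying (Q) with $M_k\le(2e)^kL_k$. Consequently $\mathscr C_f$ is VC for every $f\in C^M(I^{m+d})$.*

PROOF. Put $L_k:=k!\prod_{j=1}^k\rho_{8j^2}$. Since $\rho$ is nondecreasing and at least 1, this is a strongly log-convex weight. By Cauchy condensation,
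$$\sum_k L_{k-1}/L_k=\sum_k1/(k\rho_{8k^2})=\infty.$$

Write $a_n:=n^{-1}\log M_n$, fix $k\ge1$, and let $D:=\log\mu_k-a_k\ge0$. For $n\le k$,
$$n(\log\mu_k-a_n)=\sum_{l=1}^n\log(\mu_k/\mu_l)\le kD.$$
Therefore
$$\log\rho_n\ge a_k-\log(2k)-kD/n.$$
This is also true for $n>k$, because then $\log\rho_n\ge a_k-\log k$. Moreover $a_{2k}\ge a_k+D/2$, so
$$\log\rho_n\ge a_k-\log(2k)+D/2\qquad\text{for }n\ge2k.$$
At least half of the numbers $n=8j^2$, $1\le j\le k$, satisfy $n\ge2k$. Hence
$$\sum_{j=1}^k\log\rho_{8j^2}\ge k(a_k-\log(2k))+kD\Big(\frac14-\frac{\pi^2}{48}\Big)\ge\log\frac{M_k}{(2k)^k}.$$
As $k!\ge(k/e)^k$, the first assertion follows. The second follows from (A) and (B). □

Say that $M$ *isolates points in dimension $m$* if there are points $x_1,x_2,\ldots\in I^m$, a compact interval $J$ containing $I$ in its interior, a number $h$, and real smooth functions $\psi_n$ on $J^m$ such that
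$$\psi_n(x_l)=\delta_{nl},\qquad|\partial^\alpha\psi_n|\le C_nh^{|\alpha|}M_{|\alpha|}\quad\text{for all }\alpha.$$
Here $C_n$ may depend on $n$, but $J$ and $h$ may not.

In this situation let $R_n(t)$ be any real polynomials. All derivatives of a given $R_n$ have a common bound on $J^d$. So for sufficiently small $c_n>0$ the function
$$f(x,t):=\sum_nc_n\psi_n(x)R_n(t)\tag{13}$$
belongs to $C^M(I^{m+d})$, and to $C^{M,N}(I^m\times I^d)$ for every $N$. It satisfies $f(x_n,\cdot)=c_nR_n$.

**LEMMA 6.** *A weight $M$ isolates points in dimension 1 if and only if (Q) fails. It isolates points in dimension $m\ge2$ if and only if (S) fails. When it isolates points, there is a function (13) for which $\mathscr C_f$ shatters an infinite set.*

PROOF. We begin with the last assertion. By the Weierstrass approximation theorem, there is a polynomial $R_n(t_1)$ which is positive at the points of the Cantor set with $n$th ternary digit 2 and negative at those with $n$th digit 0. With this choice $\mathscr C_f$ shatters $\{x_1,x_2,\ldots\}$.

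By Lemma 5, it follows that (S) excludes isolation in every dimension. Condition (Q) excludes it in dimension 1. Indeed, $\psi_1$ would be nonzero and, by Rolle's theorem, flat at an accumulation point of the $x_l$.

If (S) fails, apply Theorem 1(i) with $N=M$ to a sequence of points of $\Gamma$, each outside the closure of the others. Since $M_kM_l\le M_{k+l}$, this gives isolation in dimension 2 with $J=[-2,2]$ and $h=4$. For higher dimensions add dummy variables.

If (Q) fails, then $\sum1/\mu_k<\infty$. For $\beta>0$ put $b_k:=\min(\beta,1/\mu_k)$, so that $\sum b_k\to0$ as $\beta\to0$. Add independent uniform variables on the intervals $[-b_k,b_k]$, $k\ge1$, and two more on $[-\beta,\beta]$. The characteristic function of the sum is bounded by $\min(1,C_\beta M_k|\xi|^{-k-2})$ for every $k$. By Fourier inversion its density satisfies $|\psi^{(k)}|\le C'_\beta M_k$. Normalized translates of such densities, with disjoint supports in $I$, give isolation with $h=1$. □

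The third lemma takes the place of the preparation argument of Stengle and Yukich. Its proof uses Mazur's method of selecting a basic sequence [see Albiac and Kalton (2006), Section 1.5].

**LEMMA 7.** *Suppose that $N$ satisfies (Q) and that $M$ does not isolate points in dimension $m$. For each $f\in C^{M,N}(I^m\times I)$ there is an $r<\infty$ such that, for every $x\in I^m$, the function $f(x,\cdot)$ either vanishes identically on $I$ or has at most $r$ zeros there.*

PROOF. Choose a compact interval $J$, containing $I$ in its interior, such that the estimates on $f$ hold near $J^{m+1}$. Let $E$ be the Banach space of real smooth functions on $J$ with finite norm
$$\|g\|:=\sup_{k\ge0,\ t\in J}|\lambda_{k,t}(g)|,\qquad\lambda_{k,t}(g):=g^{(k)}(t)/(h^kN_k).$$
Put $\Phi(x):=f(x,\cdot)$. The remainder in the first order Taylor expansion of $\partial_x^\alpha f(x+w,\cdot)$ in $w$ is $O(|w|^2)$ in the norm of $E$. Hence $\Phi\colon J^m\to E$ is smooth, and
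$$\|\partial^\alpha\Phi\|\le Ch^{|\alpha|}M_{|\alpha|}.\tag{14}$$

Suppose there are $x_n\in I^m$ such that $\Phi(x_n)$ is nonzero and has at least $n$ zeros in $I$. Let $g_n:=\Phi(x_n)/\|\Phi(x_n)\|$. By the Arzelà–Ascoli theorem we may pass to a subsequence that converges uniformly, with every derivative, to some $g\in E$. By compactness there is a $t_0\in I$ such that, in each of its neighborhoods, the number of zeros of $g_n$ has limit superior $\infty$. Rolle's theorem shows that $g$ is flat at $t_0$, so $g=0$ by (Q). Thus $\|g_n\|=1$, while $\lambda_{k,t}(g_n)\to0$ for all $k$ and $t$.

Let $V\subset E$ be finite-dimensional and let $0<\eta<1/3$. Choose finitely many of the $\lambda_{k,t}$ whose maximum modulus is at least $1-\eta$ on the unit sphere of $V$. For large $n$ all of them have modulus at most $\eta$ at $g_n$. Then
$$\|v+cg_n\|\ge(1-3\eta)\|v\|\qquad(v\in V,\ c\in\mathbb R).$$
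For $|c|\le2\|v\|$ this follows from the chosen functionals, and for larger $|c|$ from the triangle inequality.

Apply this repeatedly, with $V$ the span of the terms already selected and with $\eta$ decreasing rapidly. We obtain a subsequence, again written $g_n$, for which
$$\Big\|\sum_{l\le n}c_lg_l\Big\|\le2\Big\|\sum_{l\le n'}c_lg_l\Big\|\qquad(n\le n')$$
for all real $c_l$. The coefficient functionals on its span are therefore well defined and have norm at most 4. Extend them by the Hahn–Banach theorem to $\Lambda_n\in E^*$. By (14), the functions $\psi_n:=\Lambda_n\circ\Phi/\|\Phi(x_n)\|$ show that $M$ isolates points in dimension $m$. This is a contradiction. □

PROOF OF THEOREM 4. By Lemma 6, the conditions in (a), (b) and (c) all say the same thing: $M$ does not isolate points in dimension $m$, and $N$ does not isolate points in dimension $d$.

These conditions are necessary. If $M$ isolates points, Lemma 6 provides a counterexample. If $N$ does, exchange $x$ and $t$ in (13), and let the $R_n(x)$ run through all polynomials with rational coefficients. Then $\mathscr C_f$ contains the positivity set in $I^m$ of every such polynomial, and so shatters every finite subset of $I^m$.

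They are also sufficient. If $d=1$, take $r$ from Lemma 7 and fix $n$ points $x_l$. The zeros of those $f(x_l,\cdot)$ which do not vanish identically divide $I$ into at most $2rn+1$ points and intervals. On each of these all $n$ signs are constant. Hence $\mathscr C_f$ picks out at most $2rn+1$ subsets and is VC. If $m=1$, apply Lemma 7 with the variables exchanged. Every member of $\mathscr C_f$ is then a union of at most $r+1$ intervals, so no set of $2r+3$ points is shattered.

Sufficiency in (d) follows from Lemma 5, since $C^{M,N}(I^m\times I^d)\subset C^{M\vee N}(I^{m+d})$. For necessity, suppose that $M\vee N$ fails (S). Theorem 1(i) gives points $p_n\in\Gamma$ and real $H_n\in B$ with $H_n(p_l)=\delta_{nl}$. By interpolation on an $n\times2^n$ grid, choose a polynomial $R_n$ on $I\times I$ such that $\mathscr C_{R_n}$ shatters $n$ points. For sufficiently small $c_n>0$,
$$f(x,t):=\sum_nc_nH_n(x_1,t_1)R_n(x_2,t_2)$$
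belongs to $C^{M,N}(I^m\times I^d)$, where the subscripts on $x$ and $t$ now denote coordinates. On the slice $(x_1,t_1)=p_n$ it equals $c_nR_n(x_2,t_2)$. Thus $\mathscr C_f$ shatters $n$ points for every $n$. □

We record the consequences for a single weight.

**COROLLARY 8.** *Let $M$ be a weight and $m,d\ge1$.*

*(i) All $f\in C^M(I^{m+d})$ give VC classes if and only if $M$ satisfies (Q), when $m=d=1$, and if and only if $M$ satisfies (S), when $m+d\ge3$.*

*(ii) If (S) fails and $d\ge2$, there is an $f\in C^M(I^{m+d})$ such that*
$$\sup_{C\in\mathscr C_f}|P_n(C)-P(C)|=1$$
*for every atomless Borel law $P$ on $I^m$, every $n$ and every sample.*

*(iii) The expansion of the real field by the restrictions to $I^n$ of all members of $C^M(I^n)$, $n\ge1$, is o-minimal if and only if (S) holds. If (S) fails, the integers are definable from a single member of $C^M(I^2)$.*

PROOF. Since $C^{M,M}\subset C^M$, necessity in (i) follows from Theorem 4. Sufficiency for $m+d\ge3$ is Lemma 5.

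Let $m=d=1$, assume (Q), and let $f$ be not identically zero on $I^2$. Fix $x_0\in I$. By quasianalyticity in $x$, there is a least $j$ such that $g:=\partial_x^jf(x_0,\cdot)$ is not identically zero on $I$. This function obeys Carleman estimates for the shifted sequence $(M_{k+j}/M_j)_k$, which also satisfies (Q). So $g$ is nowhere flat on $I$. By Taylor's formula,
$$j!\,f(x,\cdot)/(x-x_0)^j\to g\qquad(x\to x_0)$$
uniformly on $I$, with every derivative. The argument with Rolle's theorem in Lemma 7 now bounds the number of zeros of $f(x,\cdot)$ for $x\ne x_0$ near $x_0$. The function $f(x_0,\cdot)$ itself is zero or has finitely many zeros. By compactness the conclusion of Lemma 7 holds for $f$, and so $\mathscr C_f$ is VC.

For (ii), take the function in the proof of Theorem 4 whose family contains the positivity sets of all rational polynomials. A finite sample has neighborhoods of arbitrarily small $P$-measure. For each such neighborhood, some rational polynomial is positive on the sample and negative on the rest of $I^m$ outside that neighborhood.

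In (iii), sufficiency follows from Lemma 5 and (A). If (S) fails, apply Theorem 1(ii), with $N=M$, to the points of $\Gamma$ with abscissa in $\{0,\frac12,\frac13,\ldots\}$. Projecting this zero set and taking reciprocals defines the integers $n\ge2$, and hence $\mathbb Z$. □

Two examples show that the four conditions in Theorem 4 are different.

EXAMPLE 9. Let $a\in\{1,2\}$ and $\kappa_l:=(l!)^a$ for $l\ge1$. Let $\mu_k$ be the least $\kappa_l\ge k$, and put $M_k:=\mu_1\cdots\mu_k$. This is a weight. It satisfies (Q), since the range $\kappa_{l-1}<k\le\kappa_l$ contributes $1-l^{-a}$ to $\sum1/\mu_k$. It even obeys the analytic bound $M_k\le k^k$ whenever $k$ is one of the $\kappa_l$.

For $a=1$ we have $\rho_k\le l$ on that range. The range therefore contributes at least $1/(2l)$ to the series in (S), and (S) holds.

For $a=2$ and $l\ge3$, put $\kappa:=\kappa_{l-1}$. Then $5\kappa\le\kappa_l$ and $M_{5\kappa}\ge\kappa!\,(l^2\kappa)^{4\kappa}$. Hence $\rho_k\ge l^{8/5}/7$ for $k\ge\kappa_l$. The range $\kappa_l<k\le\kappa_{l+1}$ contributes at most $14\,l^{-8/5}\log(l+1)$, so (S) fails. This is the quasianalytic counterexample announced in the introduction.

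EXAMPLE 10. Here we let two weights alternate, in the manner of Mandelbrojt (1940). Put $n_0:=1$, $n_{l+1}:=2^{n_l}n_l$ and $r_1=r_1':=1$. For $n_l<k\le n_{l+1}$, let $r_k$ be whichever of $n_l,n_{l+1}$ has even index, and let $r_k'$ be the other. Both sequences are nondecreasing, so
$$M_k:=k!\,r_1\cdots r_k,\qquad N_k:=k!\,r_1'\cdots r_k'$$
are strongly log-convex weights. Since
$$\sum_{n_l<k\le n_{l+1}}\frac1{kn_l}\ge\frac12,$$
both satisfy (Q), and hence (S). But $r_kr_k'\ge k$, so $(M\vee N)_k\ge(k!)^{3/2}$ and $M\vee N$ fails (S).

For this pair, every one-parameter family is VC, whatever $m$ is, while some two-parameter family of subsets of the square is not. So the question of Stengle and Yukich, which has a positive answer for analytic functions, has a negative one for this class.

REMARK. Sufficiency in Theorem 4(a)–(c) cannot be proved by placing the sets $\{f>0\}$ in o-minimal structures. For the weights of Example 10, all three conditions hold. Yet Theorem 1(ii) gives an $f\in C^{M,N}(I\times I)$ for which the set $\{f>0\}\cap I^2$ already defines the integers over the real field.

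Our construction needs functions of two variables. We do not know whether the functions of one variable in $C^M(I)$ can generate an o-minimal structure when $M$ satisfies (Q) but not (S).
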